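\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FH}{\mathfrak{H}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Drift estimation for Gaussian Ornstein--Uhlenbeck processes]
{Drift estimation for Gaussian Ornstein--Uhlenbeck processes by the classical
Berry--Esseen inequality}
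\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Zhou proved strong consistency, asymptotic normality and Berry--Esseen
bounds for the least squares and second moment estimators of the drift of an
Ornstein--Uhlenbeck process whose Gaussian noise is a perturbation of
fractional Brownian motion. We give a short proof of all three theorems. The
distribution function of either estimator is a tail probability of
$\int X_t^2\,\mu(\mathrm{d}t)$, where $\mu$ is Lebesgue measure on $[0,T]$ plus
at most one atom at $T$. This variable is a sum of independent terms, so the
classical Berry--Esseen inequality applies, and one pointwise estimate of the
covariance of $X$ controls the error. No fourth moment theorem, contraction
estimate or normal approximation theorem for ratios is needed. The proof also
removes the loss in the original rate at $\beta=5/8$.
\end{abstract}

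\maketitle

\section{Introduction}

Let $(G_t)_{t\ge0}$ be a continuous centered Gaussian process, and let $X$ solve
\begin{equation}\label{sde}
\mathrm{d}X_t=-\theta X_t\dif t+\mathrm{d}G_t,\qquad X_0=0 .
\end{equation}
The problem is to estimate $\theta>0$ from the path of $X$ on $[0,T]$.

For fractional Brownian noise, the least squares and second moment estimators
were analyzed by Hu and Nualart \cite{HN} and by Hu, Nualart and Zhou
\cite{HNZ}. Sottinen and Viitasaari \cite{SV} treated the second moment
estimator for noises with stationary increments. Chen and Zhou \cite{CZ}
handled both estimators under the following condition, which requires neither
stationary increments nor self-similarity.

\begin{hyp}\label{hyp}
There are constants $\beta\in(\frac12,1)$, $C_\beta>0$ and $C'_\beta\ge0$ such
that $R(t,s):=\E[G_tG_s]=\int_0^t\int_0^s k(u,v)\dif v\dif u$, where
\[
k(u,v)=C_\beta|u-v|^{2\beta-2}+\Psi(u,v),\qquad
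|\Psi(u,v)|\le C'_\beta(uv)^{\beta-1}.
\]
\end{hyp}

In \cite{CZ} this is written as $R(0,t)=0$ and $\partial_t\partial_sR=k$ for
$t\ne s$, and it is used in the integrated form above (see Proposition~2.1
there). It has to be read in this way. Adding an independent Brownian motion to
$G$ does not change the derivative off the diagonal, but it makes the second
moment estimator inconsistent.

Put
\[
S_T=\int_0^TX_t^2\dif t,\qquad a=C_\beta\Gamma(2\beta-1)\theta^{-2\beta}.
\]
The least squares estimator and the second moment estimator are
\begin{equation}\label{estimators}
\hat\theta_T=\theta-\frac1{S_T}\int_0^TX_t\dif G_t,\qquad
\tilde\theta_T=\Big(\frac{S_T}{C_\beta\Gamma(2\beta-1)T}\Big)^{-\frac1{2\beta}}
=\theta\Big(\frac{S_T}{aT}\Big)^{-\frac1{2\beta}},
\end{equation}
where the stochastic integral is a Skorohod integral. We prove the three main
theorems of \cite{CZ}. Throughout, $\Phi$ is the standard normal distribution
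function. The letter $C$, the constants implied by $O(\cdot)$, and the threshold
in ``$T$ large'' depend only on $\theta,\beta,C_\beta,C'_\beta$.

\begin{theorem}\label{thm:cons}
Under Hypothesis~\ref{hyp}, $\hat\theta_T\to\theta$ and
$\tilde\theta_T\to\theta$ almost surely as $T\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:clt}
Under Hypothesis~\ref{hyp} with $\beta\in(\frac12,\frac34)$, as $T\to\infty$,
\[
\sqrt T(\hat\theta_T-\theta)\xrightarrow{\rm law}
\mathcal N(0,\theta\sigma_\beta^2),\qquad
\sqrt T(\tilde\theta_T-\theta)\xrightarrow{\rm law}
\mathcal N\Big(0,\frac{\theta\sigma_\beta^2}{4\beta^2}\Big),
\]
where
\[
\sigma_\beta^2=(4\beta-1)\Big(1+
\frac{\Gamma(3-4\beta)\Gamma(4\beta-1)}{\Gamma(2\beta)\Gamma(2-2\beta)}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:be}
Under Hypothesis~\ref{hyp} with $\beta\in(\frac12,\frac34)$, let
$\gamma=\min(\frac12,3-4\beta)$. For $T$ large,
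\begin{align}
\sup_{z\in\R}\Big|P\Big(\sqrt{\tfrac{T}{\theta\sigma_\beta^2}}\,
(\hat\theta_T-\theta)\le z\Big)-\Phi(z)\Big|&\le CT^{-\gamma},\label{be1}\\
\sup_{z\in\R}\Big|P\Big(\sqrt{\tfrac{4\beta^2T}{\theta\sigma_\beta^2}}\,
(\tilde\theta_T-\theta)\le z\Big)-\Phi(z)\Big|&\le CT^{-\frac{3-4\beta}2}.
\label{be2}
\end{align}
\end{theorem}

At $\beta=\frac58$, the bound \eqref{be1} is stated in \cite{CZ} only with
exponents smaller than $\frac12$. Otherwise the statements are the same.

\begin{example}
Fractional Brownian motion with Hurst index $\beta>\frac12$ has $\Psi=0$.
Subfractional Brownian motion has $\Psi(u,v)=-\beta(2\beta-1)(u+v)^{2\beta-2}$,
which is admissible because $(u+v)^2\ge uv$. Bifractional Brownian motion and
further examples are listed in \cite{CZ}.
\end{example}

The proof in \cite{CZ} estimates norms, inner products and contractions of
several kernels in the Hilbert space of the noise. It then uses the fourth
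moment theorem, its quantitative version, the theorem of Kim and Park \cite{KP}
on ratios of double integrals, and estimates for fractional Brownian motion
taken from \cite{HN,HNZ} and other papers. For second moment estimators a more
direct approach is known. It bounds the third and fourth cumulants in terms of
the covariance of $X$ and applies the optimal fourth moment theorem
\cite{DEV,DEKN,TLYYC,D}. The closest of these works are \cite{DEKN}, on
stationary processes and perturbations of them that decay faster than $1/t$,
and \cite{TLYYC}, on discrete observations, with a stronger condition on $\Psi$
when $\beta>\frac12$. Cumulant bounds for ratios are given in \cite{EA}.

We also work with the covariance of $X$, but we only use the Berry--Esseen
inequality for independent summands. The step that brings the least squares
estimator within its reach is that, for $y>0$, the event
$\{\hat\theta_T\le y\}$ is exactly a tail event of
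\[
S_T+\frac1{2y}X_T^2=\|X\|_{L^2(\mu)}^2,\qquad
\mu=\mathrm{d}t|_{[0,T]}+\frac1{2y}\delta_T .
\]
Thus neither the random denominator nor the boundary term has to be treated as
an error, and Proposition~\ref{prop:main} serves both estimators.

Several ingredients are borrowed. The expression of $\hat\theta_T$ through $S_T$
and $X_T^2$ is in \cite{HN} for fractional noise. The function $r$ below is, up
to a constant, the covariance of the stationary fractional Ornstein--Uhlenbeck
process, whose decay and spectral density are in \cite{CKM}. A one-sided form of
\eqref{conv} is in \cite{CZ}. The diagonalization of a squared Gaussian norm
goes back to Kac and Siegert \cite{KS}. The bound on a third cumulant by powers
$3/2$ of the covariance is in \cite{BBNP,DEKN} for stationary processes.
Clearing the denominator of a ratio is an old device (compare \cite{B} for
Brownian noise), and the inversion of $\{\tilde\theta_T\le y\}$ follows
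\cite{SV,CZ}. We prove everything that we need from these papers.

\section{Preliminary}

We write $\ol Y=Y-\E Y$. Let $\FH$ be the Hilbert space of $G$ on $[0,T]$, that
is, the completion of the step functions under
$\langle\one_{[0,t]},\one_{[0,s]}\rangle_\FH=R(t,s)$, and let $G(f)$ be the
Wiener integral. The kernel $k$ is integrable on $[0,T]^2$. By dominated
convergence, bounded Borel functions of one or two variables therefore define
elements of $\FH$ or $\FH^{\otimes2}$, bounded a.e.\ convergence implies
convergence in norm, and
$\langle f,g\rangle_\FH=\iint f(u)g(v)k(u,v)\dif v\dif u$. The solution of
\eqref{sde} is $X_t=G(e_t)$ with $e_t(u)=e^{-\theta(t-u)}\one_{[0,t]}(u)$, so
\begin{equation}\label{rho}
\rho(t,s):=\E[X_tX_s]
=\int_0^t\!\int_0^se^{-\theta(t-u)-\theta(s-v)}k(u,v)\dif v\dif u .
\end{equation}

Stochastic calculus is needed only to evaluate the Skorohod integral in
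\eqref{estimators}. We use two basic properties of the double Wiener--It\^o
integral $I_2$, a continuous linear map on symmetric kernels
\cite[Section~2.7]{NP}. The Skorohod integral of $t\mapsto G(g(t,\cdot))$ is
$I_2$ of the symmetrization of $g$, and $I_2(f\otimes f)=\ol{G(f)^2}$. The
symmetrization of $(u,v)\mapsto e_u(v)$ is, for $u\ne v$,
\[
\tfrac12e^{-\theta|u-v|}
=\theta\int_0^Te_t(u)e_t(v)\dif t+\tfrac12e_T(u)e_T(v),
\]
as one sees by integrating from $\max(u,v)$ to $T$. The Riemann sums of this
integral converge boundedly, so we may apply $I_2$ under the integral sign. This
gives $\int_0^TX_t\dif G_t=\theta\ol{S_T}+\frac12\ol{X_T^2}$, that is,
\begin{equation}\label{lse}
\hat\theta_T-\theta=-\frac{\theta\,\ol{S_T}+\frac12\ol{X_T^2}}{S_T}.
\end{equation}
Theorem~\ref{thm:cons} refers, as usual, to this version of $\hat\theta_T$,
which is continuous in $T$.

\begin{theorem}[Berry--Esseen, {\cite[Section~XVI.5]{F}}]\label{thm:classical}
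Let $Y_1,Y_2,\dots$ be independent and centered, with
$V=\sum_j\E Y_j^2\in(0,\infty)$. There is an absolute constant $C_0$ such that
\[
\sup_{x\in\R}\Big|P\Big(\sum_jY_j\le x\Big)-\Phi\big(x/\sqrt V\big)\Big|
\le C_0V^{-3/2}\sum_j\E|Y_j|^3 .
\]
\end{theorem}

The usual statement is for finite sums. It passes to the limit at the continuity
points of the distribution function of the series, and then to every $x$ by
right continuity.

Finally, the mean value theorem gives
\begin{equation}\label{scale}
|\Phi(\ell x)-\Phi(x)|\le|\ell-1|\,|x|\,e^{-x^2/18}
\le C\,\frac{|\ell-1|}{1+|x|}\qquad(\ell\ge\tfrac13,\ x\in\R).
\end{equation}

\section{Strong consistency: proof of Theorem~\ref{thm:cons}}

For $t\in\R$ define the even continuous functions
\[
w(t)=(1+|t|)^{\beta-1},\qquad
r(t)=\frac{C_\beta}{2\theta}\int_\R e^{-\theta|t-u|}|u|^{2\beta-2}\dif u .
\]
Note that $r(0)=a$. All three theorems rest on the next estimate.

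\begin{lemma}\label{lem:cov}
We have $0\le r\le Cw^2$, and $|\rho(t,s)-r(t-s)|\le Cw(t)w(s)$ for $t,s\ge0$.
\end{lemma}

\begin{proof}
For fixed $p\in(0,1)$,
\begin{equation}\label{conv}
\int_\R e^{-\theta|t-u|}|u|^{-p}\dif u\le C(1+|t|)^{-p}.
\end{equation}
Indeed, the integral never exceeds $\frac2{1-p}+\frac2\theta$. For $|t|\ge1$,
the region $|u|\ge|t|/2$ contributes at most $C|t|^{-p}$, and its complement at
most $Ce^{-\theta|t|/2}|t|^{1-p}$.

Taking $p=2-2\beta$ gives $r\le Cw^2$. Taking $p=1-\beta$ shows that $\Psi$
contributes at most $Cw(t)w(s)$ in absolute value to \eqref{rho}. For the other
part of $k$, integration with $u-v$ held fixed gives
\[
C_\beta\int_{-\infty}^t\int_{-\infty}^s
e^{-\theta(t-u)-\theta(s-v)}|u-v|^{2\beta-2}\dif v\dif u=r(t-s).
\]
In \eqref{rho} the regions $\{u<0\}$ and $\{v<0\}$ are omitted from this
integral. The integrand is positive, and its integrals over these regions are
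$e^{-\theta t}r(s)$ and $e^{-\theta s}r(t)$. Both are at most $Cw(t)w(s)$.
\end{proof}

Since $\int_0^Tw^2\le CT^{2\beta-1}$, the case $s=t$ of the lemma yields
$\sup_t\E X_t^2\le C$ and
\begin{equation}\label{mean}
m_T:=\frac{\E S_T}{aT}=1+O(T^{2\beta-2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
As $w\le1$, Lemma~\ref{lem:cov} gives
$\Cov(X_t^2,X_s^2)=2\rho(t,s)^2\le C(w(t-s)^2+w(t)^2)$. Hence
$\Var(S_T/T)\le CT^{2\beta-2}$. These variances are summable along
$T_n=n^{1/(1-\beta)}$, so $S_{T_n}/T_n\to a$ a.s.\ by \eqref{mean}. Because
$S_T$ is nondecreasing and $T_{n+1}/T_n\to1$, we get $S_T/T\to a$ a.s. This
proves that $\tilde\theta_T\to\theta$ and $\ol{S_T}/T\to0$ a.s.

By \eqref{lse}, it remains to show that $X_T^2/T\to0$ a.s. Integrating $k$ over
$[s,t]^2$ gives $\E(G_t-G_s)^2\le C|t-s|^{2\beta}$. By \eqref{sde} and
Gaussianity, $\|X_t-X_s\|_{L^4}\le C|t-s|^\beta$ for $|t-s|\le1$. Expanding
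$t-n$ in base two, we have
\[
M_n:=\sup_{n\le t\le n+1}|X_t|\le|X_n|+\sum_{j\ge1}\max_{0\le i<2^j}
\big|X_{n+(i+1)2^{-j}}-X_{n+i2^{-j}}\big| .
\]
Thus $\|M_n\|_{L^4}\le C+C\sum_j2^{j/4-j\beta}\le C$. Therefore
$\sum_nM_n^4/n^2<\infty$ a.s., and $M_n^2/n\to0$ a.s.
\end{proof}

\section{The asymptotic normality}

From now on $\beta\in(\frac12,\frac34)$, so that $r\in L^2(\R)$. We first
identify the variance constant.

\begin{lemma}\label{lem:const}
$2\int_\R r^2=a^2\sigma_\beta^2/\theta$.
\end{lemma}

\begin{proof}
The function $|u|^{2\beta-2}$ lies in $L^1+L^2$, and its Fourier transform is a
positive multiple of $|\xi|^{1-2\beta}$. So $\hat r(\xi)$ is a positive multiple
of $|\xi|^{1-2\beta}/(\theta^2+\xi^2)$. Fourier inversion and Plancherel's
identity give $a=\frac1{2\pi}\int\hat r$ and
$\int r^2=\frac1{2\pi}\int\hat r^2$. Using
$\int_\R|\xi|^{2p-1}(1+\xi^2)^{-p-q}\dif\xi=B(p,q)$ and then Euler's reflection
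formula, we find
\[
\frac{2\theta}{a^2}\int r^2
=4\pi\theta\,\frac{\int\hat r^2}{(\int\hat r)^2}
=4\pi\,\frac{\Gamma(\frac32-2\beta)\Gamma(\frac12+2\beta)}
{\Gamma(1-\beta)^2\,\Gamma(\beta)^2}
=(4\beta-1)\frac{2\sin^2\pi\beta}{-\cos2\pi\beta}
=(4\beta-1)\Big(1-\frac1{\cos2\pi\beta}\Big).
\]
The identity $\Gamma(1-x)\Gamma(1+x)=\pi x/\sin\pi x$, at $x=4\beta-2$ and at
$x=2\beta-1$, shows that the quotient of Gamma functions in $\sigma_\beta^2$
equals $-1/\cos2\pi\beta$.
\end{proof}

Put $\tau=\sqrt{\theta T}/\sigma_\beta$ and $Q_c=S_T+cX_T^2$.

\begin{proposition}\label{prop:main}
For $T$ large, uniformly in $c\in[0,1/\theta]$ and $x\in\R$,
\[
P\big(\ol{Q_c}\ge-aTx\big)=\Phi(\tau x)+O(T^{-\gamma}).
\]
\end{proposition}

\begin{proof}
Let $\mu$ be Lebesgue measure on $[0,T]$ plus $c\delta_T$. The operator with
kernel $\rho$ on $L^2(\mu)$ is symmetric, nonnegative and Hilbert--Schmidt, so
it has an orthonormal eigenbasis with eigenvalues $\lambda_j\ge0$. The
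coordinates of $X$ in this basis are jointly Gaussian and uncorrelated, with
variances $\lambda_j$. By Parseval's identity,
\begin{equation}\label{kl}
Q_c=\|X\|_{L^2(\mu)}^2=\sum_j\lambda_jZ_j^2,
\end{equation}
where the $Z_j$ are independent standard normal variables. We claim that
\begin{equation}\label{traces}
V:=2\sum_j\lambda_j^2=\Big(\frac{aT}\tau\Big)^2\big(1+O(T^{4\beta-3})\big),
\qquad \sum_j\lambda_j^3\le CT^{\frac32-\gamma}.
\end{equation}
Granting this, $V$ is of order $T$, and Theorem~\ref{thm:classical} with
$Y_j=\lambda_j(1-Z_j^2)$ shows that the probability in question is
$\Phi(aTx/\sqrt V)+O(T^{-\gamma})$. By \eqref{scale}, this is
$\Phi(\tau x)+O(T^{-\gamma})$.

To prove \eqref{traces}, let $T\ge1$ and $W_p=\int_0^Tw^p$ for $0<p\le3$. Since
$W_p\ge\frac18$,
\begin{equation}\label{W}
\int w(t-s)^p\,\mu(\mathrm{d}s)\le2W_p+c\le CW_p\qquad(0\le t\le T).
\end{equation}
The case $t=0$ reads $\int w^p\dif\mu\le CW_p$.

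\emph{The sum of squares.} We have
$\sum_j\lambda_j^2=\iint\rho^2\dif\mu\dif\mu$. By Lemma~\ref{lem:cov} and
$2w(t)w(s)\le w(t)^2+w(s)^2$,
\[
|\rho(t,s)^2-r(t-s)^2|\le Cw(t-s)^2\big(w(t)^2+w(s)^2\big)+Cw(t)^2w(s)^2 .
\]
By \eqref{W}, the double integral of the right side is at most
$CW_2^2\le CT^{4\beta-2}$. The atom contributes $O(1)$ to the double integral of
$r(t-s)^2$. The Lebesgue part contributes
\[
T\int_\R r^2-\int_\R\min(|u|,T)\,r(u)^2\dif u=T\int_\R r^2+O(T^{4\beta-2}),
\]
because $r(u)^2\le C|u|^{4\beta-4}$ and $-2<4\beta-4<-1$. Since
$2T\int r^2=(aT/\tau)^2$ by Lemma~\ref{lem:const}, the first claim follows.

\emph{The sum of cubes.} The AM--GM inequality gives
$3|xyz|\le|xy|^{3/2}+|yz|^{3/2}+|zx|^{3/2}$. Using this, then
Lemma~\ref{lem:cov} and \eqref{W}, and finally the Cauchy--Schwarz bound
$W_{3/2}^2\le TW_3$, we get
\begin{align*}
\sum_j\lambda_j^3
&=\iiint\rho(t,s)\rho(s,u)\rho(u,t)\,
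\mu(\mathrm{d}t)\mu(\mathrm{d}s)\mu(\mathrm{d}u)
\le\int\Big(\int|\rho(t,s)|^{3/2}\mu(\mathrm{d}s)\Big)^2\mu(\mathrm{d}t)\\
&\le C\int\big(W_3^2+w(t)^3W_{3/2}^2\big)\,\mu(\mathrm{d}t)\le CTW_3^2 .
\end{align*}
If $\beta\le\frac58$, then $W_3\le C$. If $\frac58<\beta<\frac34$, then
$w(t)^3\le t^{2\beta-9/4}$, so $W_3\le CT^{2\beta-5/4}$. In both cases
$W_3^2\le CT^{\frac12-\gamma}$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Proposition~\ref{prop:main} with $c=0$, $\ol{S_T}/(a\sqrt T)$ converges in
law to $\mathcal N(0,\sigma_\beta^2/\theta)$. Since $S_T/T\to a$ and
$\E X_T^2\le C$, the first assertion follows from \eqref{lse} and Slutsky's
lemma. By \eqref{mean}, $\sqrt T(S_T/(aT)-1)$ has the same limit law as
$\ol{S_T}/(a\sqrt T)$. The second assertion follows from \eqref{estimators} and
the delta method.
\end{proof}

\section{The Berry--Esseen bound}

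\begin{proof}[Proof of Theorem~\ref{thm:be}]
For $T$ large we have $m_T\ge\frac12$, and so $S_T>0$ a.s.\ by \eqref{kl}. Let
$|h|\le\frac12$, and put
\[
y=\theta(1+h),\qquad c=\frac1{2y}\in[0,1/\theta],\qquad g_p(h)=1-(1+h)^{-p}.
\]
By \eqref{lse}, $\hat\theta_T\le y$ means
$y\ol{S_T}+\frac12\ol{X_T^2}\ge-\theta h\,\E S_T$. By \eqref{estimators},
$\tilde\theta_T\le y$ means $S_T\ge aT(1+h)^{-2\beta}$. Thus
\[
\{\hat\theta_T\le y\}=\big\{\ol{Q_c}\ge-aT\,m_T\,g_1(h)\big\},\qquad
\{\tilde\theta_T\le y\}=\big\{\ol{Q_0}\ge-aT\big(g_{2\beta}(h)+m_T-1\big)\big\},
\]
and Proposition~\ref{prop:main} gives
\begin{align}
P(\hat\theta_T\le y)&=\Phi\big(m_T\,\tau g_1(h)\big)+O(T^{-\gamma}),\label{p1}\\
P(\tilde\theta_T\le y)&=\Phi\big(\tau g_{2\beta}(h)+\tau(m_T-1)\big)
+O(T^{-\gamma}).\label{p2}
\end{align}
We replace $m_T$ by $1$, using \eqref{mean}. In \eqref{p1} this costs
$O(T^{2\beta-2})=O(T^{-1/2})$, by \eqref{scale}. In \eqref{p2} it costs at most
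$\tau|m_T-1|=O(T^{-(3-4\beta)/2})$, since $\Phi'\le1$.

Now let $p=1$ for $\hat\theta_T$ and $p=2\beta$ for $\tilde\theta_T$, and set
$z=p\tau h$. The left sides of \eqref{p1} and \eqref{p2} are then the
probabilities in \eqref{be1} and \eqref{be2}. By the mean value theorem,
$\tau g_p(h)=\ell z$ with $\ell=(1+\eta)^{-p-1}$ for some $|\eta|\le|h|$. Hence
$\ell\ge(3/2)^{-5/2}>\frac13$ and $|\ell-1|\le C|h|\le C|z|/\tau$. By
\eqref{scale},
\[
|\Phi(\tau g_p(h))-\Phi(z)|\le C/\tau\le CT^{-1/2}.
\]
As $\frac{3-4\beta}2<\gamma\le\frac12$, this proves both bounds in the range
$|z|\le z_0:=p\tau/2$.

The remaining values of $z$ follow by monotonicity. Let $F$ be the distribution
function of the normalized estimator. For $z>z_0$, both $F(z)$ and $\Phi(z)$ lie
between $\min(F(z_0),\Phi(z_0))$ and $1$, so
\[
|F(z)-\Phi(z)|\le|F(z_0)-\Phi(z_0)|+1-\Phi(z_0)
\le|F(z_0)-\Phi(z_0)|+CT^{-1/2}.
\]
The case $z<-z_0$ is symmetric.
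\end{proof}

\begin{remark}
The slower rate in \eqref{be2} comes only from the bias $\tau(m_T-1)$ in
\eqref{p2}. If $\Psi=0$, the proof of Lemma~\ref{lem:cov} gives
$|\rho(t,t)-a|\le2ae^{-\theta t}$, so $m_T-1=O(1/T)$ and \eqref{be2} holds with
$CT^{-\gamma}$ on the right. This recovers the improvement for fractional
Brownian motion noted in \cite{CZ}.
\end{remark}

\end{document}
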